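# On the Hardness of the Steady-State Distributionally Robust Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady-state Kalman gain comes from a Riccati equation, whereas the Wasserstein distributionally robust (DR) gain of Jang, Hakobyan and Yang comes from a semidefinite program (SDP). We show that this program is as hard to solve to high accuracy as a general bounded SDP. Fix any detectable plant with linearly independent sensors, and suppose that it has at least $cs$ more sensors than the fewest that could make it observable, where $c$ is an absolute constant. Let the state radius be positive and the measurement radius zero or sufficiently small. Then every feasible bounded SDP of size $s$ can be encoded in the two nominal noise covariances alone, so that an affine function of the DR gain solves it to a prescribed accuracy. Here a linear matrix inequality with a bounded number of $n\times n$ unknowns and terms has size $O(n)$. For any fixed radii that are not both zero, we deduce that the two problems admit the same worst-case running-time exponents, down to that of matrix multiplication, among algorithms whose cost is polylogarithmic in accuracy and conditioning. Approximating the gain is also P-hard. The hard covariances are ill-conditioned, so these results do not limit methods whose cost is polynomial in the condition number.

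## 1 Introduction

A steady-state Kalman filter is cheap to run and cheap to design. Its gain is obtained from one algebraic Riccati equation, using dense linear algebra of cubic cost in the state dimension. The same is true of the $H_\infty$ and risk-sensitive filters, apart from a search over one scalar parameter.

Wasserstein DR filters protect against errors in the noise distributions, and their design leads to SDPs. Shafieezadeh-Abadeh et al. [2] and Nguyen et al. [3] derived such programs for a single estimation step. Jang, Hakobyan and Yang [1] then reduced the design of a constant-gain DR filter to one offline SDP. Other formulations cover infinite horizons [4], ambiguity placed directly on the noises [5], nonlinear models [6] and the adapted Wasserstein distance [7].

These programs are highly structured, and much work exploits that structure. Frank–Wolfe methods are available for estimation [2, 3] and for linear-quadratic control [8, 9]. They converge linearly in some settings, at rates that depend on the conditioning of the data. Acciaio, Hou and Kolleck [7] obtain, under suitable conditions, a cost of $O(\tau^{3.5}\log\tau)$ in the horizon $\tau$. We know of no published hardness result for these programs.

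The program of [1] looks especially open to improvement. It adds just two scalar distance constraints to the Kalman covariance equations, and [1] observes that the associated recursion has the form of a risk-sensitive Riccati equation. One might therefore hope to replace the SDP by a few Riccati equations and a bisection on two multipliers.

We show that such a method would solve general bounded SDPs equally fast. Our main result, Theorem 1, holds for every detectable plant with linearly independent sensors and enough redundant ones, when the state radius is positive and the measurement radius is zero or sufficiently small. It encodes an arbitrary feasible bounded SDP, of size proportional to the number of redundant sensors, in the nominal covariances. These are the inputs that [1] estimates from data. The plant is left unchanged.

We also prove a converse. For any fixed radii that are not both zero, Theorem 2 shows that three high-accuracy problems admit the same running-time exponents, down to that of matrix multiplication. They are the steady-state gain, one measurement update, and bounded SDP with matrix equations. An SDP of size $s$ in our sense can have of order $s^2$ scalar equations, for which the general interior-point bounds known to us, such as [10], have exponent at least four. A cubic-time design method would lower this exponent to three. These are lower bounds by reduction, in the spirit of the completeness theorems for structured linear systems and linear programs in [11–13]. They are not unconditional time bounds.

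Section 2 defines the two problems, and Section 3 relates the DR program to the errors of linear filters. Section 4 gives the reduction and its consequences. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle X,Y\rangle=\operatorname{Tr}[X^\top Y]$. The variable $\lambda$ denotes the unit delay. A real rational matrix $T(\lambda)$ is *stable* if it has no pole in $|\lambda|\le1$. Its norms $\|T\|_\infty$ and $\|T\|_2$ are the maximum of $\|T(\lambda)\|$ and the root mean square of $\|T(\lambda)\|_F$ on the unit circle.

The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial with absolute degree and coefficients. A construction is *direct* if it uses a bounded number of matrix products and sums, apart from writing down explicit matrices and scalar parameters. We count real arithmetic operations, except in Corollary 1.

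### 2.2 Problem Setup

Consider the plant
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The nominal noises are independent, white and Gaussian, with covariances $Q$ and $R$, denoted $\hat\Sigma_w$ and $\hat\Sigma_v$ in [1]. Their means do not affect the gain, so we set them to zero.

**Assumption 1.** The pair $(A,C)$ is detectable, $Q\succ0$ and $R\succ0$.

The squared Bures–Wasserstein distance $\mathcal B^2(S,P)$ is the minimum of $\mathbb E\|a-b\|^2$ over centered random vectors $a,b$ with covariances $S,P$. If $P\succ0$, the minimum is attained by $a=\Gamma b$, where $\Gamma=P^{-1/2}(P^{1/2}SP^{1/2})^{1/2}P^{-1/2}$. If also $S\succ0$, the gradient of $\mathcal B^2$ in $P$ is $I-\Gamma$; see [14]. The definition shows that $\mathcal B^2$ is jointly convex and that
$$\mathcal B(S+P',P+P')\le\mathcal B(S,P),\qquad \|ZS^{1/2}\|_F\le\|ZP^{1/2}\|_F+\|Z\|\,\mathcal B(S,P) \tag{2}$$
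for every $P'\succeq0$ and every real or complex matrix $Z$.

For a prior covariance $\Sigma^-\succeq0$ and a noise covariance $\Sigma_v\succ0$, the associated gain is $\bar K=\Sigma^-C^\top(C\Sigma^-C^\top+\Sigma_v)^{-1}$. The posterior covariance is $\mathcal P(\Sigma^-,\Sigma_v)=(I-\bar KC)\Sigma^-$. For every $K$, with $F=I-KC$, completing the square gives
$$F\Sigma^-F^\top+K\Sigma_vK^\top=\mathcal P(\Sigma^-,\Sigma_v)+(K-\bar K)(C\Sigma^-C^\top+\Sigma_v)(K-\bar K)^\top. \tag{3}$$
In particular, $\mathcal P$ is monotone and concave.

After its auxiliary variables are eliminated, the steady-state SDP of [1] with radii $\theta_x,\theta_v\ge0$ reads
$$\begin{aligned}\max_{\Sigma,\Sigma^-\succeq0,\ \Sigma_v\succ0}\quad&\operatorname{Tr}\Sigma\\ \text{s.t.}\quad&\Sigma\preceq\mathcal P(\Sigma^-,\Sigma_v),\\ &\mathcal B(\Sigma^-,A\Sigma A^\top+Q)\le\theta_x,\qquad\mathcal B(\Sigma_v,R)\le\theta_v.\end{aligned} \tag{4}$$
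The *DR Kalman gain* $K^*$ is the gain associated with an optimal point $(\Sigma^*,\Sigma^{-,*},\Sigma_v^*)$.

With $A=0$ and $Q$ as the nominal prior covariance, (4) is the estimation problem of [3]. The time-varying filter of [1] solves this problem at every step. We do not use the convergence results of [1].

### 2.3 Semidefinite Programs with Matrix Equations

We compare (4) with feasible programs of the form
$$\max_{X\succeq0}\ \langle H_0,X\rangle\quad\text{s.t.}\quad\sum_{j=1}^{k_i}E_{ij}X\tilde E_{ij}^\top=G_i,\quad i=1,\dots,\ell. \tag{5}$$
Here $X$ and $H_0$ are symmetric of order $\nu$, and $E_{ij},\tilde E_{ij}\in\mathbb R^{p_i\times\nu}$. The first equation is always $\operatorname{Tr}X=1$, written with $p_1=1$, $k_1=\nu$ and coordinate row vectors.

The *size* of (5) is $s=\sum_ik_ip_i$. Its *magnitude* is a number $\chi\ge\max\{s,2\}$ that bounds the absolute values of all entries of the data. For $0<\varepsilon<1/2$, an *$\varepsilon$-solution* is a matrix $X\succeq0$ that satisfies each equation within $\varepsilon$ in Frobenius norm and whose objective is at least the optimum minus $\varepsilon$.

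A standard-form SDP with a trace bound takes this form after scaling and adding a slack variable. Its size is then proportional to its order plus the number of nonzero constraint coefficients. A system of linear matrix inequalities with a bounded number of norm-bounded $n\times n$ unknowns, and a bounded number of terms, has size $O(n)$. To see this, place the slack matrices in diagonal blocks of $X$ and the unknowns in off-diagonal blocks. This covers, for example, common Lyapunov function problems for a fixed number of dense systems.

## 3 Error Bounds for the Distributionally Robust Kalman Filter

We first check that the gain is well defined and can be recovered from a nearly optimal point.

**Lemma 1.** *Under Assumption 1, problem (4) has an optimal point with $\Sigma_v^*\succeq\lambda_{\min}(R)I$. Every optimal point satisfies $\Sigma^*=\mathcal P(\Sigma^{-,*},\Sigma_v^*)$ and has the same gain $K^*$. Let $0<\rho\le\lambda_{\min}(R)$. If a feasible point has $\Sigma_v\succeq\rho I$ and $\operatorname{Tr}\Sigma\ge\operatorname{Tr}\Sigma^*-\eta$, then its gain satisfies $\|K-K^*\|_F^2\le2\eta/\rho$.*

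Appendix A contains the proof. The eigenvalue bound is known for the one-step problem [3].

We describe linear filters by their error maps, as in system level synthesis [15]. A *filter* is a stable matrix $T=[T_w,\ T_v]$ with
$$T_w(I-\lambda A)-T_vC=I. \tag{6}$$
Its estimate is $-T_vy$, and its error is $T_wu+T_vv$, where $u_t=x_t-Ax_{t-1}$. Its *feedthrough gain* is $-T_v(0)$. A constant gain $K$ with $FA$ Schur stable defines the filter $(I-\lambda FA)^{-1}[F,\ -K]$. A *residual* is a stable matrix $N=[N_w,\ N_v]$ that satisfies (6) with right-hand side zero.

Define
$$J(T)=\|T_wQ^{1/2}\|_2^2+\|T_vR^{1/2}\|_2^2+\theta_x^2\|T_w\|_\infty^2. \tag{7}$$
This is the supremum of the mean square error when an independent stationary disturbance of power at most $\theta_x^2$ is added to the nominal process noise. It is one of the mixed $H_2/H_\infty$ criteria of [16].

**Lemma 2.** *Suppose Assumption 1 holds.*

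*(a) The matrix $(I-K^*C)A$ is Schur stable, and the filter $T^*$ with gain $K^*$ satisfies $J(T^*)\le\operatorname{Tr}\Sigma^*$.*

*(b) Every filter $T$ satisfies*
$$\operatorname{Tr}\Sigma^*\le\|T_v(0)(\Sigma_v^*)^{1/2}\|_F^2+\Big(\theta_x\|T_w\|_\infty+\|T_wQ^{1/2}\|_2+\|(T_v-T_v(0))(\Sigma_v^*)^{1/2}\|_2\Big)^2.$$

The proof is in Appendix B. We will choose covariances for which these two bounds nearly agree.

## 4 Hardness of the Steady-State Distributionally Robust Kalman Filter

### 4.1 Reduction to a Spectral-Norm Problem

The link between (4) and (5) is the unconstrained problem
$$\phi^*=\min_{M\in\mathbb R^{r\times r}}\phi(M),\qquad\phi(M)=\|M\|^2+\|(L-M)D\|_F^2. \tag{8}$$
When $D$ is a multiple of the identity, a singular value decomposition of $L$ reduces (8) to a scalar problem. A general diagonal $D$ is enough to express every program (5).

**Proposition 1.** *Given a program (5) of size $s$ and magnitude $\chi$, and an accuracy $\varepsilon$, let $r=530s+1$. There is a direct construction of an invertible matrix $L$, a diagonal matrix $D$, a number $\eta_0>0$ and a directly computable affine map $\mathcal X$ such that*
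$$\phi(M)\le\phi^*+\eta_0\quad\Longrightarrow\quad\mathcal X(M)\text{ is an }\varepsilon\text{-solution of (5)}.$$
*The numbers $\|L\|$, $\|L^{-1}\|$, $\|D\|$ and $1/\eta_0$ are at most $\mathrm{poly}(\chi/\varepsilon)$.*

Appendix C proves this in two steps. The first reduces (5) to an SDP whose only equations fix a constant number of diagonal blocks to the identity, a form known as the Orthogonal-Cut SDP [17]. The second represents its feasible matrices by block triangular contractions close to the identity. We have not optimized the constants.

### 4.2 Encoding in the Nominal Covariances

The mechanism is easiest to see without dynamics. Let $\xi$ be a standard Gaussian vector, let $\mu$ be small, and consider two groups of sensors,
$$y^1=x^1+LD\xi,\qquad y^2=x^2+\mu^2D\xi.$$
Give $x^1$ a large nominal variance and $x^2$ a negligible one, and take $\theta_x=\mu^2$. A good estimate of $x^1$ then has the form $y^1-\mu^{-2}My^2$. The sensor noise contributes $\|(L-M)D\|_F^2$ to its mean square error. The adversary contributes $\|M\|^2$ by perturbing $x^2$. The total is $\phi(M)$.

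In a general plant, disturbances and sensor noise persist over time, and the filter can also use past measurements. The following objects control these effects.

**Definition 1.** A *frame of order $r$* for $(A,C)$ consists of a matrix $W\in\mathbb R^{n_x\times r}$ with $W^\top W=I$, a matrix $V\in\mathbb R^{n_y\times r}$, a filter $T^0$, residuals $N,N'$ with $r$ rows, a stable matrix $\mathcal E$ and a number $\chi_0$, such that:

- **(F1)** $T^0_w[W,\ AW]=0$, $\ N_w[W,\ AW]=0$ and $N'_wW=0$.
- **(F2)** $\|N_w\|_\infty\le1$ and $N_vV=I+\lambda\mathcal E$. Unless $\mathcal E=0$, also $N'_wAW=-I$.
- **(F3)** Every filter $T$ satisfies $\|T_v(0)V\|\le\|T_w\|_\infty+\chi_0\big(1+\|T_w[W,\ AW]\|_2\big)$.

We take $\chi_0\ge2$ large enough to bound $n_x$, $n_y$, $\|C\|$, $\|V\|$ and the $\infty$-norms of $T^0,N,N',\mathcal E$.

The residual $N$ plays the role of $y^2$. The residual $N'$ recovers the sensor noise one step late, so that its lasting effect $\mathcal E$ can be cancelled.

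For $A=0$ and $C=I_{2r}$, a frame is given by
$$W=\begin{bmatrix}I\\0\end{bmatrix},\quad V=\begin{bmatrix}0\\I\end{bmatrix},\quad T^0=[0,\ -I],\quad N=[V^\top,\ V^\top],\quad N'=0,\quad\mathcal E=0,\quad\chi_0=2r. \tag{9}$$
Here (F3) holds because (6) gives $T_v=T_w-I$.

Let $g(A)$ be the largest geometric multiplicity of a complex eigenvalue of $A$. This is the smallest number of sensors that can make $A$ observable, so $n_y-g(A)$ counts the redundant sensors. If $A$ has distinct eigenvalues, then $g(A)=1$.

**Lemma 3.** *If $(A,C)$ is detectable, $C$ has full row rank and $n_y-g(A)\ge3r$, then a frame of order $r$ exists.*

The construction is given in Appendix D. Given a frame, matrices $L,D$ and $\mu\in(0,1]$, set
$$\begin{gathered}Q=\mu^{-2}WW^\top+\mu^6I,\qquad R=R_1R_1^\top+\mu^2CWW^\top C^\top+\mu^6I,\\ R_1=(CWL+\mu^2V)D,\qquad\theta_x=\mu^2,\qquad0\le\theta_v\le\mu^3.\end{gathered} \tag{10}$$
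For a gain $K$, put $M(K)=-\mu^2W^\top KV$.

**Proposition 2.** *Let $(A,C)$ be detectable with a frame of order $r$, let $L$ be invertible, and use the data (10).*

*(a) $\operatorname{Tr}\Sigma^*\le\phi^*+O(\mu)$.*

*(b) If a filter $T$ has $J(T)\le\phi^*+1$, and $K$ is within distance one of its feedthrough gain, then $\phi(M(K))\le J(T)+O(\mu)$.*

*The implied constants are at most $\mathrm{poly}(\chi_0,\|L\|,\|L^{-1}\|,\|D\|)$.*

Combining the two propositions gives the main result.

**Theorem 1.** *Let $(A,C)$ be detectable, let $C$ have full row rank, and suppose $n_y-g(A)\ge1600s$. Fix $\theta_x>0$ and a frame of order $530s+1$, which depends only on $(A,C,s)$.*

*From any feasible program (5) of size $s$ and magnitude $\chi$, and any accuracy $\varepsilon$, one can directly construct covariances $Q,R\succ0$, a number $\mu>0$ and a directly computable affine map $K\mapsto X(K)$. For every $\theta_v\in[0,\mu\theta_x]$, they have the following properties.*

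*(i) $X(K^*)$ is an $\varepsilon$-solution of (5).*

*(ii) The same holds for $X(K)$ whenever $K$ is within distance one of the feedthrough gain of a filter $T$ with $J(T)\le(1+\mu)\operatorname{Tr}\Sigma^*$.*

*The number $1/\mu$ and the norms of $Q/\theta_x^2$, $R/\theta_x^2$ and their inverses are at most $\mathrm{poly}(\chi_0\chi/\varepsilon)$. All these conclusions also hold for the plant $A=0$, $C=I_{2r}$, where $r=530s+1$, with the frame (9).*

Proposition 2 and Theorem 1 are proved in Appendix E. The encoded part of the gain is scaled by $\mu^{-2}$, so an absolute error of one represents a high relative accuracy.

Part (ii) shows that a different design method cannot avoid the difficulty. Any stable linear filter, of any order, reveals a solution of (5) if its worst-case error (7) nearly meets the value certified by (4).

**Remark 1.** Multiplying the output by $\gamma>0$ replaces $(C,R,\theta_v,K^*)$ by $(\gamma C,\gamma^2R,\gamma\theta_v,K^*/\gamma)$. Theorem 1 therefore covers any prescribed $\theta_v$ if the construction may also choose the unit of measurement.

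### 4.3 Consequences for Design Algorithms

Say that an instance of (4) has *order* $n$ and *magnitude* $\chi\ge\max\{n,2\}$ if Assumption 1 holds, $n_x,n_y\le n$, all entries of the data are bounded by $\chi$, $Q,R\succeq I/\chi$, and $\operatorname{Tr}\Sigma^*\le\chi$.

**Theorem 2.** *Fix radii $(\theta_x,\theta_v)\ne(0,0)$. Let $a$ be any exponent such that $n\times n$ matrices can be multiplied in $O(n^a)$ operations. The following statements are equivalent.*

*(i) For all instances of order $n$ and magnitude $\chi$, the gain $K^*$ can be computed within $\varepsilon$ in $n^a\log^{O(1)}(\chi/\varepsilon)$ operations.*

*(ii) Statement (i) holds for the instances with $A=0$ and $C$ a multiple of the identity.*

*(iii) For all feasible programs (5) of size $s$ and magnitude $\chi$, an $\varepsilon$-solution can be computed in $s^a\log^{O(1)}(\chi/\varepsilon)$ operations.*

The reduction also limits parallel computation.

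**Corollary 1.** *Let $A=0$, $C=I$, $\theta_x=1$ and $\theta_v=0$. Given rational $Q,R\succ0$, computing a dyadic matrix within distance one of $K^*$ is P-hard under one-query logarithmic-space reductions. Hence this task is not in NC unless $\mathrm P=\mathrm{NC}$.*

Both statements are proved in Appendix F. By comparison, the nominal gain of this plant is $Q(Q+R)^{-1}$, which can be computed in NC [21].

**Remark 2.** The hard instances with $A=0$, $C=I$ and $\theta_v=0$ lie within the range of radii in [1, Theorem 2]. For this plant, the quantities defined there are $\tilde\phi_N=\lambda_{\min}(Q^{-1}+R^{-1})$, $\Omega_{\phi_NI}=R^{-1}-\phi_NI$ and $\bar\Sigma^-_{x,q}=Q$. For small $\mu$ in (10), the choice $\phi_N=1/(2\|Q\|)$ is admissible. It gives $\theta_{\max}=(\sqrt2-1)\sqrt{\operatorname{Tr}Q}>\theta_x$.

The radius is nevertheless large compared with the smallest nominal standard deviation. Our results are therefore consistent with fast convergence of first-order methods on well-conditioned data.

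## 5 Conclusions and Future Work

At high accuracy and without restrictions on conditioning, the offline SDP of the steady-state DR Kalman filter is as hard as general bounded semidefinite programming. With a positive state radius and a sufficiently small measurement radius, the nominal covariances alone create this difficulty on every detectable plant with independent sensors and enough redundancy.

Theorem 1 does not cover dynamic plants without redundant sensors, such as banks of the double integrators used in the experiments of [1]. We do not know whether these admit faster algorithms. It also remains to determine whether the theorem holds for comparable radii without rescaling the output.

## Appendix A. Proof of Lemma 1

*Existence.* Since $(A,C)$ is detectable, so is $(A,CA)$. Choose $K$ with $FA$ Schur stable. By (2) and (3), every feasible point satisfies
$$\|Z\Sigma^{1/2}\|_F\le\|ZF(\Sigma^-)^{1/2}\|_F+\|ZK\Sigma_v^{1/2}\|_F\le\|ZFA\Sigma^{1/2}\|_F+c_1\|Z\|,$$
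where $c_1$ depends only on the data and $K$. Summing over $Z=(FA)^j$, $j\ge0$, bounds $\Sigma$. The distance constraints then bound $\Sigma^-$ and $\Sigma_v$.

Let $\rho_0=\lambda_{\min}(R)$. Obtain $P$ from $\Sigma_v$ by raising all eigenvalues below $\rho_0$ to $\rho_0$. The gradient of $\mathcal B^2(R,\cdot)$ at $P$ is $I-\Gamma$, and operator monotonicity of the square root gives $\Gamma\succeq\sqrt{\rho_0}P^{-1/2}$. The matrix $P-\Sigma_v\succeq0$ is supported on the $\rho_0$-eigenspace of $P$. Convexity therefore gives
$$\mathcal B^2(R,\Sigma_v)\ge\mathcal B^2(R,P)+\langle\Gamma-I,P-\Sigma_v\rangle\ge\mathcal B^2(R,P).$$
Replacing $\Sigma_v$ by $P$ thus preserves feasibility. We may impose $\Sigma_v\succeq\rho_0I$, and the maximum is then attained by compactness.

*Tightness.* Suppose a point is feasible and $0\preceq Z\preceq\mathcal P(\Sigma^-,\Sigma_v)-\Sigma$. By (2) and monotonicity, the point
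$$(\Sigma+Z,\ \Sigma^-+AZA^\top,\ \Sigma_v) \tag{11}$$
is also feasible. Hence the first constraint is tight at every optimum.

*The gain.* Take the midpoint of the given feasible point and an optimum with $\Sigma_v^*\succeq\rho_0I$. Let $K_m$ be its gain. Apply (3) with the gain $K_m$ at both endpoints and average. The slack $Z$ in the first constraint at the midpoint then satisfies
$$\operatorname{Tr}Z\ge\frac\rho2\big(\|K_m-K\|_F^2+\|K_m-K^*\|_F^2\big)\ge\frac\rho4\|K-K^*\|_F^2.$$
Feasibility of (11) gives $\operatorname{Tr}Z\le\eta/2$, which proves the bound. Taking $\eta=0$ proves uniqueness of the gain. ∎

## Appendix B. Proof of Lemma 2

Write $K=K^*$ and $F=I-KC$. Since $F+KC=I$, we have $FQF^\top+KRK^\top\succ0$.

*(a)* Consider a point that satisfies the constraints of (4) with the first one replaced by
$$\Sigma\preceq F\Sigma^-F^\top+K\Sigma_vK^\top. \tag{12}$$
We claim that $\operatorname{Tr}\Sigma\le\operatorname{Tr}\Sigma^*$.

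By mixing with $(0,Q,R)$ and taking a limit, we may assume that (12) is strict. Move a fraction $\tau$ of the way from the optimum toward this point. The distance constraints hold by convexity, and the slack in (12) is at least $c_2\tau I$ for some $c_2>0$. The gain of the new point is $K+O(\tau)$. By (3), its posterior covariance differs from the right-hand side of (12) by $O(\tau^2)$. The new point is therefore feasible for (4) when $\tau$ is small, which proves the claim.

Now let $\Sigma_0=0$ and $\Sigma_{j+1}=F(A\Sigma_jA^\top+Q)F^\top+KRK^\top$. This sequence increases, so the claim applies to $(\Sigma_j,A\Sigma_jA^\top+Q,R)$ and bounds it. The forcing term is positive definite, so $FA$ is Schur stable.

Run the filter with the nominal noises and an independent centered stationary disturbance $d_t$ with $\mathbb E\|d_t\|^2\le\theta_x^2$. Its stationary errors obey
$$e_t^-=Ae_{t-1}+w_{t-1}+d_t,\qquad e_t=Fe_t^--Kv_t.$$
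Their covariances satisfy (12) with $\Sigma_v=R$. They satisfy the distance constraints by the definition of $\mathcal B$. Hence the mean square error is at most $\operatorname{Tr}\Sigma^*$. Taking the supremum over sinusoidal disturbances with uniform random phase gives $J(T^*)\le\operatorname{Tr}\Sigma^*$.

*(b)* Let $\Gamma$ be the optimal transport matrix from $A\Sigma^*A^\top+Q$ to $\Sigma^{-,*}$. Take independent white Gaussian noises $w,v$ with covariances $Q,\Sigma_v^*$, and define
$$e_t^-=\Gamma(Ae_{t-1}+w_{t-1}),\qquad z_t=Ce_t^-+v_t,\qquad e_t=e_t^--Kz_t.$$
By Lemma 1, $\mathcal N(0,\Sigma^*)$ is invariant for the Markov chain $e_t$. Consider its two-sided stationary version.

The choice of $K$ makes $e_t$ uncorrelated with $z_t$. Also, $e_t$ equals $F\Gamma Ae_{t-1}$ plus noise independent of the past. It follows that $e_t$ is uncorrelated with every $z_j$, $j\le t$.

Put $u_t=e_t^--Ae_{t-1}=w_{t-1}+d_t$. The process $d$ so defined is stationary and has power at most $\theta_x^2$. We have
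$$u=(I-\lambda A)e+Kz,\qquad v=(I-CK)z-Ce.$$
Equation (6) then gives
$$T_wu+T_vv=e+\big(T_wK+T_v(I-CK)\big)z.$$
By orthogonality, $\operatorname{Tr}\Sigma^*\le\mathbb E\|(T_wu+T_vv)_t\|^2$. The term $T_v(0)v_t$ is independent of the other terms of $(T_wu+T_vv)_t$. Apply the triangle inequality to the contributions of $d$, $w$ and the past of $v$ to obtain (b). ∎

## Appendix C. Proof of Proposition 1

### C.1 Reduction to Identity Diagonal Blocks

Let $k=133$ and $d=265s$. We construct a symmetric matrix $H$ of order $d$, partitioned into $k\times k$ blocks, together with a matrix $\Pi$ and a number $\eta>0$. Define
$$h^*=\max\{\langle H,Y\rangle:\ Y\succeq0,\ Y_{ii}=I\text{ for }1\le i\le k\}.$$
We will show that $\Pi Y\Pi^\top$ is an $\varepsilon$-solution of (5) whenever
$$Y\succeq0,\qquad\|Y_{ii}-I\|_F\le\eta\ \text{ for all }i,\qquad\langle H,Y\rangle\ge h^*-\eta. \tag{13}$$
In this step, implied constants are $\mathrm{poly}(\chi)$.

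*Merging the equations.* Stack the matrices $E_{ij}$ and $\tilde E_{ij}$ into $E,\tilde E\in\mathbb R^{s\times\nu}$. Index the blocks of an $s\times s$ matrix by the pairs $(i,j)$. Let $G$ be block diagonal, with $G_i$ in position $(i,1)$ and zeros elsewhere. Put $\mathcal T(Z)=(\sum_jZ_{(i,j),(i,j)})_i$. The equations of (5) say that $\mathcal T(EX\tilde E^\top-G)=0$.

Let $\Delta$ be diagonal and equal to a different integer in $[1,s]$ on each block. Let $P$ be the permutation matrix that shifts $(i,j)$ to $(i,j+1)$, cyclically in $j$. Then $\mathcal T(Z)=0$ if and only if
$$Z+(\Delta Z_1-Z_1\Delta)+(PZ_2P^\top-Z_2)=0 \tag{14}$$
for some $Z_1,Z_2$.

Indeed, $\mathcal T$ annihilates both bracketed terms. Conversely, choose $Z_1$ to cancel the off-diagonal blocks of $Z$. Take $Z_2$ block diagonal, with block $(i,j)$ equal to $\sum_{j'\le j}Z_{(i,j'),(i,j')}$. Both matrices have norm $O(\|Z\|)$.

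*Orthogonality relations.* Consider unknown matrices with a common, arbitrary number of columns. They are $\xi$, with $\nu$ rows, and $e,a_1,\dots,a_4,b_1,\dots,b_4$, with $s$ rows each. Put
$$X=\xi\xi^\top,\qquad a_0=E\xi,\qquad b_0=\tilde E\xi,\qquad a_5=Ge,\qquad b_5=e.$$
Require $ee^\top=I$, and require $pq^\top=0$ for the following 33 pairs $(p,q)$:
$$\begin{gathered}(a_l,\ b_{l'})\quad\text{for }l\ne l'\text{ in }\{0,\dots,5\},\\ (a_1+a_2,\ b_1-b_2),\qquad(a_3+a_4,\ b_3-b_4),\\ (a_0+\Delta a_1-a_2+Pa_3-a_4-a_5,\ \ b_0+b_1+\Delta b_2+Pb_3+b_4+b_5).\end{gathered}$$
The first 32 relations give $a_1b_1^\top=a_2b_2^\top=:Z_1$ and $a_3b_3^\top=a_4b_4^\top=:Z_2$. The last relation then becomes (14) with $Z=EX\tilde E^\top-G$.

This deduction is linear in the relations. If they hold within $\rho$, then $X$ satisfies the equations of (5) within $O(\rho)$.

*Orthonormality relations.* For each pair introduce two new unknowns $p',q'$ with $s$ rows, and form the four matrices
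$$\begin{bmatrix}\sigma p\pm p'\\ \sigma q\pm q'\end{bmatrix},$$
where the signs are independent and $\sigma>0$ is fixed below. Together with $e$, these are $k$ matrices with $d$ rows in total. Write them as $B_1\Theta,\dots,B_k\Theta$, where $\Theta$ stacks all the unknowns. Let $B$ stack the $B_i$.

Averaging the off-diagonal blocks of the four Gram matrices gives $\sigma^2pq^\top$. So all the relations hold within $O(\rho/\sigma^2)$ if every $(B_i\Theta)(B_i\Theta)^\top$ is within $\rho$ of $I$.

Conversely, let $X$ be feasible and take $Z_1,Z_2$ from (14). Give separate sets of columns to $\xi$, to $e$, to each pair $(a_l,b_l)$ with $1\le l\le4$, and to each $p'$ and $q'$. On their own columns, set
$$\xi=X^{1/2},\qquad e=b_1=\dots=b_4=I,\qquad a_1=a_2=Z_1,\qquad a_3=a_4=Z_2.$$
All 33 relations hold, and all $p,q$ have norm $O(1)$. Fix $\sigma=1/\mathrm{poly}(\chi)\le1$ so that $\sigma\|p\|,\sigma\|q\|\le1$. Set $p'=(I-\sigma^2pp^\top)^{1/2}$, and define $q'$ likewise. Then every $B_i\Theta$ has orthonormal rows.

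*The objective.* Signed averages of the $B_i\Theta$ recover every $\sigma p$, $\sigma q$, $p'$ and $q'$. Each $a_l$ and $b_l$ occurs as some $p$ or $q$, and $\xi$ consists of the first $\nu$ rows of $a_0$. Hence $B$ has an explicit left inverse $B^+$ of norm $O(1)$. Let $\Pi$ consist of the rows of $B^+$ that return $\xi$, and put
$$H=\Pi^\top H_0\Pi-\eta^{-2}(I-BB^+)^\top(I-BB^+).$$
The converse construction shows that $h^*$ is at least the optimum $\mathrm{opt}$ of (5).

Let $Y=\Xi\Xi^\top$ satisfy (13) with $\eta\le1$. Put $\Theta=B^+\Xi$ and $X=\Pi Y\Pi^\top$. Then $\|\Xi\|_F=O(1)$ and
$$\langle H_0,X\rangle-\eta^{-2}\|\Xi-B\Theta\|_F^2\ge\mathrm{opt}-\eta.$$
It follows that $\langle H_0,X\rangle\ge\mathrm{opt}-\eta$ and $\|\Xi-B\Theta\|_F=O(\eta)$. Each $(B_i\Theta)(B_i\Theta)^\top$ is therefore $I+O(\eta)$, and $X$ satisfies the equations within $O(\eta)$. Choose $\eta=\varepsilon/\mathrm{poly}(\chi)$.

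### C.2 Reduction to the Spectral-Norm Problem

Implied constants are now $\mathrm{poly}(\chi/\varepsilon)$ and do not depend on the new parameters $\delta$ and $\zeta$.

Let $0<\delta\le1/(2d^2)$. Define diagonal matrices $D_1,D_2,D_3$ whose values on block $i$ are, respectively,
$$\frac{2\delta^{2i}}{1+\delta^{4i}},\qquad\frac{1-\delta^{4i}}{1+\delta^{4i}},\qquad\delta^{-2i-1}.$$
Then $D_1^2+D_2^2=I$. In a product $D_1ZD_3$, block $(i,j)$ of $Z$ is multiplied by at least $1/\delta$ if $i\le j$, and by at most $2\delta$ if $i>j$.

Put $Z_c=I+\frac12D_1^{-2}HD_3^{-2}$ and define
$$\psi(Z)=\|D_1(Z-Z_c)D_3\|_F^2=\|D_1(Z-I)D_3\|_F^2-\langle H,Z\rangle+\psi_0,$$
where $\psi_0$ does not depend on $Z$. With block sizes $d,1,d$, so that $r=2d+1$, set
$$L=\begin{bmatrix}D_2&0&D_1(I-\delta^2Z_c)\\0&1&0\\0&0&\zeta I\end{bmatrix},\qquad D=\operatorname{blkdiag}\big(\zeta^{-3}I_{d+1},\ \zeta\delta^{-2}D_3\big).$$
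Given $M$, define $Z$ and $Y$ by
$$M_{13}=D_1(I-\delta^2Z),\qquad Y=\tfrac12(Z+Z^\top)+\delta I,$$
and let $\mathcal X(M)=\Pi Y\Pi^\top$. Block $(1,3)$ contributes exactly $\zeta^2\psi(Z)$ to $\|(L-M)D\|_F^2$.

*A comparison point.* Let $Y^*$ attain $h^*$. Let $Z^\circ$ be block lower triangular, with identity diagonal blocks and symmetric part $(1-\delta)Y^*+\delta I$. Then $\|Z^\circ\|_F\le2d$, so
$$(I-\delta^2Z^\circ)(I-\delta^2Z^\circ)^\top\preceq(1-2\delta^3+4d^2\delta^4)I\preceq I.$$
The bounds on the block weights also give $\psi(Z^\circ)-\psi_0\le-h^*+O(\delta)$.

Obtain $M^\circ$ from $L$ by replacing $Z_c$ with $Z^\circ$ and setting block $(3,3)$ to zero. Then $\|M^\circ\|=1$. Since $k$ is constant, $\psi(Z^\circ)\le\mathrm{poly}(\chi/(\varepsilon\delta))$. We can therefore choose $\zeta=1/\mathrm{poly}(\chi/(\varepsilon\delta))$ such that
$$\zeta\le\delta^{4k+3},\qquad\zeta\delta^{-4}\|D_3\|_F^2\le1,\qquad\zeta\psi(Z^\circ)\le\tfrac18.$$
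This gives $\phi(M^\circ)\le1+\zeta^2\psi(Z^\circ)+\zeta^3$.

*Decoding.* Set $\eta_0=\zeta^3$, and suppose $\phi(M)\le\phi^*+\eta_0$. Then
$$\phi(M)\le1+\zeta^2\psi(Z^\circ)+2\zeta^3\le1+\zeta/4. \tag{15}$$
The first $d+1$ columns of $M-L$ thus have Frobenius norm at most $2\zeta^3$. In particular, $\|M\|^2\ge1-4\zeta^3$, and (15) gives
$$\psi(Z)\le\psi(Z^\circ)+6\zeta. \tag{16}$$

Next, $\|[D_2,\ M_{13}]\|^2\le(\|M\|+2\zeta^3)^2\le1+\zeta$. Since $D_1^2+D_2^2=I$, we obtain
$$(I-\delta^2Z)(I-\delta^2Z)^\top\preceq I+\zeta D_1^{-2}\preceq(1+\delta^3)I.$$
Expanding the left-hand side gives $Z+Z^\top\succeq-\delta I$. Hence $Y\succeq0$.

Let $\rho^2=\sum_i\|Z_{ii}-I\|_F^2$. By (16),
$$\delta^{-2}\rho^2-\langle H,Y\rangle\le-h^*+O(\delta).$$
Moreover, $|\langle H,Y\rangle|\le\|H\|\operatorname{Tr}Y=O(1+\rho)$. Thus $\rho=O(\delta)$ and $\langle H,Y\rangle\ge h^*-O(\delta)$. A choice $\delta=1/\mathrm{poly}(\chi/\varepsilon)$ now ensures (13).

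The norm bounds follow from the formulas, using the block triangular form of $L$ and $D_2\succeq I/2$. Only a priori bounds were used to choose the parameters, so the construction does not require a solution of (5). ∎

## Appendix D. Proof of Lemma 3

*Choice of $W$.* We first find $W$ such that
$$\mathcal R(\lambda)=\begin{bmatrix}I-\lambda A&W&AW\\-C&0&0\end{bmatrix}$$
has full column rank for all $|\lambda|\le1$. This is Hautus's condition [18] for an observer with unknown inputs along $[W,\ AW]$.

Let $(x,\alpha,\beta)$ be in the kernel. If $(\alpha,\beta)=0$, detectability gives $x=0$. It therefore suffices to exclude, over $\mathbb C$,
$$W\alpha+AW\beta\in(I-\lambda A)\ker C,\qquad(\alpha,\beta)\ne0. \tag{17}$$

Fix $\lambda$ and $(\alpha,\beta)$. If $\alpha,\beta$ are linearly independent, the map $W\mapsto W\alpha+AW\beta$ is onto. Otherwise its image is the range of $t_0I+t_1A$ for some $(t_0,t_1)\ne0$, which has codimension at most $g(A)$. The subspace in (17) has dimension at most $n_x-n_y$. So the matrices $W$ satisfying (17) form a subspace of codimension at least $n_y-g(A)\ge3r$.

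The parameters $\lambda$ and $(\alpha,\beta)$, the latter up to scale, range over a variety of dimension $2r$. All bad $W$ therefore lie in a proper algebraic subset of $\mathbb C^{n_x\times r}$. Choose a real $W$ outside it. This matrix has full column rank, and orthonormalizing its columns preserves the property.

*The filter and the residuals.* We use two standard facts. Call a square matrix *unimodular* if it and its inverse are stable.

1. If a stable matrix $\mathcal R$ has full column rank on the closed unit disk, then $\mathcal G\mathcal R=\begin{bmatrix}I\\0\end{bmatrix}$ for some unimodular $\mathcal G$ [19].
2. If a stable matrix $Z$ has full row rank on the unit circle, then $ZZ^*=\Phi\Phi^*$ there for some unimodular $\Phi$ [20].

Partition the rows of $\mathcal G$ into blocks $T^0,\mathcal G_1,\mathcal G_2,\bar N$ with $n_x$, $r$, $r$ and $n_y-2r$ rows. Then $T^0$ is a filter with $T_w^0[W,\ AW]=0$. The matrix $N'=-\mathcal G_2$ is a residual with $N'_wW=0$ and $N'_wAW=-I$. The matrix $\bar N$ is a residual with $\bar N_w[W,\ AW]=0$.

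The matrix $\bar N$ has full row rank on the closed disk. So does $\bar N_w$, because $\bar N_vC=\bar N_w(I-\lambda A)$ and $C$ has full row rank. By the second fact, we may multiply $\bar N$ on the left by a unimodular matrix so that $\bar N_w\bar N_w^*=I$ on the circle.

Since $\bar N_w(0)=\bar N_v(0)C$, the matrix $\bar N_v(0)$ also has full row rank. As $n_y-2r\ge r$, we can choose $V$ with $\bar N_v(0)V=\begin{bmatrix}I_r\\0\end{bmatrix}$. Let $N$ consist of the first $r$ rows of $\bar N$, and put $\mathcal E=(N_vV-I)/\lambda$. This proves (F1) and (F2).

*Property (F3).* The first columns of $\mathcal G^{-1}$ form $\mathcal R$, and every filter satisfies $T\mathcal R=[I,\ T_wW,\ T_wAW]$. Hence
$$T=(T\mathcal G^{-1})\mathcal G=T^0+T_wW\mathcal G_1+T_wAW\mathcal G_2+\Upsilon\bar N \tag{18}$$
for some stable $\Upsilon$. On the circle,
$$\|\Upsilon\|=\|\Upsilon\bar N_w\|\le\|T_w\|+c_3\big(1+\|T_w[W,\ AW]\|\big),$$
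where $c_3$ does not depend on $T$.

The value of a stable matrix at zero is its mean over the circle. Thus
$$\|\Upsilon(0)\|\le\|T_w\|_\infty+c_3\big(1+\|T_w[W,\ AW]\|_2\big).$$
Evaluate the $v$-block of (18) at zero and multiply by $V$. Since $\|\bar N_v(0)V\|=1$, this gives (F3) for a large enough $\chi_0$. ∎

## Appendix E. Proofs of Proposition 2 and Theorem 1

By (6), every filter and every residual satisfy, respectively,
$$T_vCW=T_wW-\lambda T_wAW-W,\qquad N_vCW=N_wW-\lambda N_wAW. \tag{19}$$
Also, $\phi^*\le\phi(L)=\|L\|^2=O(1)$.

**Proposition 2(a).** Let $M$ minimize $\phi$, so that $\|M\|\le\|L\|$. Consider the filter
$$T=T^0+\mu^{-2}WMN-WM\mathcal EL^{-1}N'.$$
By (F1), (F2) and (19),
$$T_wW=0,\qquad\mu^2\|T_w\|_\infty\le\|M\|+O(\mu^2),\qquad\|T\|_\infty=O(\mu^{-2}),$$
and, uniformly on the closed disk,
$$T_vCW=-W-\lambda WM\mathcal EL^{-1},\qquad\mu^2T_vV=WM(I+\lambda\mathcal E)+O(\mu^2).$$
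The terms containing $\mathcal E$ cancel in $T_vR_1$, which leaves
$$T_vR_1=-W(L-M)D+O(\mu^2).$$

The other two terms of $R$ contribute $O(\mu)$ to the root mean square error. By (2), replacing $R$ with $\Sigma_v^*$ contributes a further $O(\theta_v\|T\|_\infty)=O(\mu)$. Consequently,
$$\|T_v(0)(\Sigma_v^*)^{1/2}\|_F\le\|(L-M)D\|_F+O(\mu),\qquad\|(T_v-T_v(0))(\Sigma_v^*)^{1/2}\|_2=O(\mu).$$
Finally, $\|T_wQ^{1/2}\|_2=\mu^3\|T_w\|_2=O(\mu)$. Lemma 2(b) gives $\operatorname{Tr}\Sigma^*\le\phi(M)+O(\mu)$.

**Proposition 2(b).** Since $J(T)=O(1)$, the covariances (10) force
$$\|T_wW\|_2=O(\mu),\qquad\|T_vCW\|_2=O(1/\mu).$$
By (19), $\|T_w[W,\ AW]\|_2=O(1/\mu)$.

Write $M=M(K)=\mu^2W^\top T_v(0)V+O(\mu^2)$. Property (F3) gives
$$\|M\|\le\theta_x\|T_w\|_\infty+O(\mu).$$
At $\lambda=0$, (19) gives $T_v(0)CW=-W+O(\mu)$. Hence $W^\top T_v(0)R_1=-(L-M)D+O(\mu)$, and
$$\|(L-M)D\|_F\le\|T_vR^{1/2}\|_2+O(\mu).$$
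Squaring and adding these two inequalities proves (b). ∎

**Theorem 1.** Let $r=530s+1$. Since $3r\le1600s$, Lemma 3 supplies a frame of order $r$. For $A=0$ and $C=I_{2r}$, use (9).

Take $L,D,\eta_0,\mathcal X$ from Proposition 1, use the data (10), and put $X(K)=\mathcal X(M(K))$. If $J(T)\le(1+\mu)\operatorname{Tr}\Sigma^*$, then $J(T)\le\phi^*+O(\mu)$ by Proposition 2(a). For a suitable $\mu=1/\mathrm{poly}(\chi_0\chi/\varepsilon)$, Proposition 2(b) applies and gives $\phi(M(K))\le\phi^*+\eta_0$. This proves (ii), and Lemma 2(a) then gives (i).

To obtain the prescribed radius $\theta_x$, multiply both radii by $\theta_x/\mu^2$ and both covariances by its square. This leaves the gain unchanged and multiplies $J$ and $\operatorname{Tr}\Sigma^*$ by the same factor. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Constants may depend on the fixed radii. Clearly (i) implies (ii).

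*(ii) implies (iii).* Suppose first that $\theta_x>0$. Apply Theorem 1 with the frame (9), and use Remark 1 to obtain the prescribed $\theta_v$. The resulting instance has $A=0$, $C=\gamma I$, order $O(s)$ and magnitude $\mathrm{poly}(\chi/\varepsilon)$. By Theorem 1(ii) and Lemma 2(a), computing its gain within $1/\gamma$ yields an $\varepsilon$-solution. Encoding and decoding are direct.

If $\theta_x=0$, take $A=0$ and $C=I$. Then $\mathcal P$ is symmetric in its two arguments when both are positive definite, and such points are dense in the feasible set. Exchanging $(Q,\theta_x)$ with $(R,\theta_v)$ therefore preserves the optimal value and replaces $K^*$ by $I-K^*$. This reduces to the preceding case.

*(iii) implies (i).* Write $P=A\Sigma A^\top+Q$. As in [1], the constraints of (4) can be written as $\Sigma\succeq0$ and
$$\begin{bmatrix}\Sigma^--\Sigma&\Sigma^-C^\top\\C\Sigma^-&C\Sigma^-C^\top+\Sigma_v\end{bmatrix}\succeq0,\qquad\begin{bmatrix}P&Y\\Y^\top&\Sigma^-\end{bmatrix}\succeq0,\qquad\begin{bmatrix}R&Z\\Z^\top&\Sigma_v\end{bmatrix}\succeq0,$$
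$$\operatorname{Tr}[\Sigma^-+P-2Y]\le\theta_x^2,\qquad\operatorname{Tr}[\Sigma_v+R-2Z]\le\theta_v^2.$$
By Lemma 1, we may replace $\Sigma_v\succ0$ with $\Sigma_v\succeq I/(2\chi)$. If a radius is zero, substitute $\Sigma^-=P$ or $\Sigma_v=R$ and drop the corresponding distance constraints.

All feasible variables have norm at most $\mathrm{poly}(\chi)$. For a suitable $t=1/\mathrm{poly}(\chi)$, the remaining variables can be set to
$$\Sigma=tI,\qquad\Sigma^-=P+tI,\qquad Y=P,\qquad\Sigma_v=R+tI,\qquad Z=R.$$
This point satisfies every inequality with margin $1/\mathrm{poly}(\chi)$.

Divide the slacks of the inequalities by a polynomial bound on their total trace, and place them in diagonal blocks of $X$. Add one diagonal entry to make the trace one. Every remaining variable is a sub-block of a slack, so it can be read from $X$. The slacks are tied to the variables by a bounded number of matrix equations with a bounded number of terms, and by at most two scalar equations with $O(n)$ terms. This is a program (5) of size $O(n)$ and magnitude $\mathrm{poly}(\chi)$.

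An $\varepsilon'$-solution violates the inequalities by at most $\mathrm{poly}(\chi)\varepsilon'$. Mixing it with the strictly feasible point gives a feasible point whose objective gap is at most $\mathrm{poly}(\chi)\varepsilon'$. By Lemma 1, its gain is within $\varepsilon$ of $K^*$ if $\varepsilon'=\varepsilon^2/\mathrm{poly}(\chi)$. Forming this gain takes a few matrix products and one positive definite inversion, at cost $O(n^a\log n)$. ∎

**Corollary 1.** Evaluating a circuit of NOR gates is P-complete, and we use its standard linear programming encoding [21]. Fix the input values by equations. For a gate with output $z$ and inputs $z',z''$, impose
$$z\ge0,\qquad z\le1-z',\qquad z\le1-z'',\qquad z\ge1-z'-z''.$$
The true gate values form the unique solution. Place these variables and their slacks, divided by their number, on the diagonal of $X$. One further entry completes the trace to one. This gives a feasible program (5) of polynomial size and magnitude.

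In an $\varepsilon$-solution, the error at a gate is at most $\varepsilon$ plus the sum of the errors at its inputs. For a circuit with $m$ gates, the choice $\varepsilon=2^{-m-3}$ therefore determines the output by rounding.

Apply Theorem 1 with the frame (9), choosing $\sigma,\eta,\delta,\zeta,\mu$ to be powers of two. All data are then rational and have polynomial bit length. Encoding and decoding use a bounded number of matrix products, with a common denominator that is a product of a bounded number of explicit integers. Both can be carried out in logarithmic space. By Theorem 1(ii) and Lemma 2(a), any dyadic matrix within distance one of $K^*$ determines the circuit's output. ∎

## References

[1] M. Jang, A. Hakobyan, and I. Yang, "On the steady-state distributionally robust Kalman filter," arXiv preprint, March 2025.

[2] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani, "Wasserstein distributionally robust Kalman filtering," *NeurIPS*, 2018.

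[3] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, "Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization," *Math. Oper. Res.*, 2023.

[4] T. Kargin, J. Hajar, V. Malik, and B. Hassibi, "Distributionally robust Kalman filtering over finite and infinite horizon," arXiv:2407.18837, 2024.

[5] M. Jang, A. Hakobyan, and I. Yang, "Distributionally robust Kalman filter," arXiv:2512.06286, 2025.

[6] M. Jang, J. Lee, A. Hakobyan, N. Hovakimyan, and I. Yang, "Residual-aware distributionally robust EKF: Absorbing linearization mismatch via Wasserstein ambiguity," arXiv:2604.02749, 2026.

[7] B. Acciaio, S. Hou, and E. Kolleck, "Distributionally robust Kalman filter under adapted Wasserstein ambiguity," arXiv:2612.42931, 2026.

[8] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

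[9] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[10] B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang, "Solving SDP faster: A robust IPM framework and efficient implementation," *FOCS*, 2022.

[11] D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2015.

[12] R. Kyng and P. Zhang, "Hardness results for structured linear systems," *FOCS*, 2017.

[13] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," *ICALP*, 2022.

[14] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, 2019.

[15] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, 2019.

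[16] K. Zhou, K. Glover, B. Bodenheimer, and J. Doyle, "Mixed $H_2$ and $H_\infty$ performance objectives I: Robust performance analysis," *IEEE Trans. Autom. Control*, 1994.

[17] A. S. Bandeira, C. Kennedy, and A. Singer, "Approximating the little Grothendieck problem over the orthogonal and unitary groups," *Math. Program.*, 2016.

[18] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, 1983.

[19] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[20] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[21] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.
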